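# The price of diminishing returns for the explained variance of correlated components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chavent and Chavent (2024) state three conditions for the variance explained by correlated components, and exhibit three definitions that satisfy them. We ask how far a fourth natural condition can be met: a new component should contribute less when more components are already present. We consider all definitions that depend only on the covariance matrix of the components. If such a definition has diminishing returns and never exceeds the variance of the data, then it is at most a universal constant times $\mathbb E\max_j\langle y_j,g\rangle^2$, where $g$ is a standard Gaussian vector. This Gaussian explained variance has both properties, so the bound is optimal up to the constant for every set of components. In particular, $m$ orthonormal principal components can be credited with only $\Theta(\ln m)$ instead of $m$. Among convex definitions the best value is $(2+o(1))\ln m$. For definitions limited to $M$ components, the four conditions are compatible if and only if $M\le3$, and a loss by a factor $M^{1/4}/20$ is unavoidable.

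**Keywords:** PCA, explained variance, correlated components, submodularity, Gaussian width, chaining.

## 1 Introduction

Let $A$ be an $n\times p$ data matrix with singular values $\sigma_1\ge\sigma_2\ge\dots$, and let $Y=AZ=[y_1\dots y_m]$ be linearly independent components with unit norm loadings $Z$. In sparse PCA these components are usually correlated, so that $\|Y\|_F^2$ counts part of the variance several times. Corrections were proposed by Zou et al. (2006) and Shen and Huang (2008). Chavent and Chavent (2024) test six definitions against three conditions, recalled in Section 2. The three projected variances pass, and the one they recommend is the *optimal projected explained variance*

$$\mathrm{ev}_{opt}(Y)=\max_{X^TX=I_m}\ \sum_{j=1}^m\langle y_j,x_j\rangle^2 .$$

Their conditions do not govern what happens when a component is added. If correlation means redundancy, the gain brought by a new component should decrease as the set of earlier components grows. This property is called *diminishing returns*, or submodularity. It would also guarantee that greedy selection among candidate components achieves a fraction $1-1/e$ of the optimum (Nemhauser et al., 1978).

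The property is known to fail for particular criteria. In regression, its failure for $R^2$ is the suppressor effect (Das and Kempe, 2011; Johnson et al., 2015). The closest earlier result concerns quantum states. For unit norm components, $\mathrm{ev}_{opt}(Y)/m$ is the optimal probability of identifying one of the equiprobable pure states $y_j$. Weiner (2026) shows that the unnormalized optimal success in state discrimination is always submodular for three states, but not for four. These results leave open whether some *other* definition has diminishing returns and agrees with PCA, at least up to a constant factor.

We show that none does, within the class of definitions that depend only on $Y^TY$, and we determine the loss. The extremal definition is the *Gaussian explained variance*

$$\mathrm{ev}_{G}(Y)=\mathbb E\max_{j}\langle y_j,g\rangle^2,\qquad g\sim N(0,I_n). \tag{1}$$

Our results are the following.

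- Every definition with diminishing returns that respects the PCA upper bound satisfies $\mathrm{ev}(Y)\le C\,\mathrm{ev}_G(Y)$ for all $Y$, with $C$ universal. No continuity, homogeneity or convexity is assumed.
- The largest value that such a definition can give to the principal components is of order $\max_j\sigma_j^2\ln(1+j)$, whereas the true value is $\sum_j\sigma_j^2$.
- For definitions limited to $M$ components, the unavoidable loss lies between $M^{1/4}/20$ and $M^{1/2}$. Exact agreement with PCA forces unbounded suppression as soon as $M=4$.

Submodularity of Gaussian maxima is elementary and known (see Foster and Rakhlin, 2021). The converse domination is, to our knowledge, new. It rests on a concentration inequality for rotation invariant submodular functions, Lemma 4.4. The rotation along an arc in its proof is inspired by the Maurey–Pisier proof of Gaussian concentration (Pisier, 1986). Averaging marginal gains over symmetries is in the spirit of the cost-sharing lower bounds of Immorlica et al. (2008).

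Section 2 states the conditions and Section 3 studies (1). Section 4 proves the main bound, and Section 5 treats a limited number of components. The longer proofs are in the Appendix.

## 2 Defining diminishing returns for an explained variance

We identify $Y$ with the set of its columns. Given $M\in\{1,2,\dots,\infty\}$, a set is *admissible* if it consists of finitely many, and at most $M$, linearly independent vectors of some Euclidean space. An *explained variance of order $M$* is a function $\mathrm{ev}\ge0$ on admissible sets, with $\mathrm{ev}(\emptyset)=0$, that depends only on the Gram matrix $Y^TY$.

This class contains the three projected variances of Chavent and Chavent, with ties in QR pivoting resolved in favour of the largest value. It does not contain their subspace and normalized variances, which also depend on $Z$ and which fail Condition 3 below. Centering plays no role, since every Euclidean space is isometric to a space of centered vectors.

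For a set function $f$, we write $f(B\mid B')=f(B\cup B')-f(B')$ for the gain of $B$ given $B'$. The first three conditions are those of Chavent and Chavent, and the fourth is the one under study.

- **Condition 1.** The principal components receive the value $\sigma_1^2+\dots+\sigma_m^2$. Any orthogonal $Y$ is the PCA solution for $A=Y$, so this means that $\mathrm{ev}(Y)=\|Y\|_F^2$ for orthogonal components.
- **Condition 2.** $\mathrm{ev}(AZ)\le\sigma_1^2+\dots+\sigma_m^2$ for every $A$ and all unit norm loadings $Z$ with $AZ$ admissible.
- **Condition 3.** $\mathrm{ev}(Y)\le\|Y\|_F^2$, with strict inequality for non orthogonal components.
- **Condition 4.** If $S\subset T$, $y\notin T$ and $T\cup\{y\}$ is admissible, then
$$0\le \mathrm{ev}(y\mid T)\le \mathrm{ev}(y\mid S).$$

For $M=\infty$, the left inequality in Condition 4 follows from the right one. Indeed, take $N$ vectors with the same projection as $y$ on $\mathrm{span}\,T$, and with mutually orthogonal residuals of the same length as that of $y$. Adding them to $T$ gives $0\le\mathrm{ev}(T)+N\,\mathrm{ev}(y\mid T)$ for every $N$.

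Condition 4 says that $\mathrm{ev}$ is nondecreasing and *submodular* on the subsets of any admissible set, where submodular means $f(B\cup B')+f(B\cap B')\le f(B)+f(B')$. For any nondecreasing submodular $f$, the gain $f(B\mid B')$ is nonincreasing in $B'$, and

$$f(B\mid B')\le f(B)-f(B\cap B'),\qquad f(B''\mid B)\le f(B'\mid B)+f(B''\mid B'). \tag{2}$$

Our upper bounds use Condition 2 only through its consequence $\mathrm{ev}(AZ)\le\|A\|_F^2$, in the following form.

**Lemma 2.1** *(Enclosing ellipsoids).* *Let $\mathrm{ev}$ satisfy Condition 2.*

1. *If $Y$ lies in a solid ellipsoid centered at $0$, then $\mathrm{ev}(Y)$ is at most the sum of the squared half axes.*
2. *Let $Y$ lie in an orthogonal sum of subspaces $H_i$ of dimensions $d_i\ge1$. If the projection of each component on $H_i$ has norm at most $r_i$, then*

$$\mathrm{ev}(Y)\le\Big(\sum_i r_i\sqrt{d_i}\Big)^2. \tag{3}$$

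**Proof.** Write the ellipsoid as the image of the unit ball by a matrix $B$, so that $y_j=Bw_j$ with $\|w_j\|\le1$. Point 1 follows by taking $A=[B\ \ 0]$ and $z_j=(w_j,(1-\|w_j\|^2)^{1/2})$.

For point 2 we may assume $r_i>0$. Put $\Lambda=\sum_i r_i\sqrt{d_i}$, and choose the squared half axes in $H_i$ equal to $\Lambda r_i/\sqrt{d_i}$. Their total is $\Lambda^2$. The ellipsoid contains $Y$ because $\sum_i r_i^2\sqrt{d_i}/(\Lambda r_i)=1$. ∎

## 3 Gaussian explained variance

The naive definition $\|Y\|_F^2$ satisfies Conditions 1 and 4, while $\mathrm{ev}_{opt}$ satisfies Conditions 1, 2 and 3. Definition (1) gives up Condition 1 instead. From now on, $\mathrm{ev}(I_m)$ denotes the value on $m$ orthonormal components.

**Lemma 3.1** *(Gaussian explained variance).* *The function $\mathrm{ev}_G$ is an explained variance of order $\infty$. It is convex in $Y$ and satisfies Conditions 2, 3 and 4. Moreover, $\mathrm{ev}_G(I_m)=(2+o(1))\ln m$, and there is a universal $c_0>0$ such that the principal components $Y^*$ satisfy*

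$$\mathrm{ev}_G(Y^*)\ge c_0\max_{j\le m}\sigma_j^2\ln(1+j).$$

**Proof.** The law of $Y^Tg$ depends only on $Y^TY$, and convexity is clear. Let $P_Z$ be the orthogonal projector on $\mathrm{span}\,Z$. Then $\langle Az_j,g\rangle^2\le\|P_ZA^Tg\|^2$ for all $j$, so that

$$\mathrm{ev}_G(AZ)\le\|AP_Z\|_F^2\le\sigma_1^2+\dots+\sigma_m^2 .$$

For $m\ge2$, the maximum in (1) is almost surely smaller than the corresponding sum, which gives Condition 3. Condition 4 follows from

$$\mathrm{ev}_G(y\mid S)=\mathbb E\big(\langle y,g\rangle^2-\max_{x\in S}\langle x,g\rangle^2\big)_+ ,$$

where an empty maximum is $0$. Finally, it is classical that $\mathbb E\max_{i\le j}g_i^2\sim2\ln j$, and we have $\mathrm{ev}_G(Y^*)\ge\sigma_j^2\,\mathbb E\max_{i\le j}g_i^2$ for each $j\le m$. ∎

## 4 Comparison of the explained variances with diminishing returns

The Gaussian explained variance is very far from Condition 1. Our main result is that every other choice is essentially as far.

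**Theorem 4.1.** *There is a universal constant $C$ such that every explained variance of order $\infty$ satisfying Conditions 2 and 4 obeys*

$$\mathrm{ev}(Y)\le C\,\mathrm{ev}_G(Y)\qquad\text{for all admissible }Y .$$

### 4.1 Extension and averaging

We first remove the restriction to finite, linearly independent sets.

**Lemma 4.2** *(Extension).* *Let $\mathrm{ev}$ be as in Theorem 4.1 and let $H$ be a Euclidean space. There is a real function $f$ on the bounded subsets of $H$ such that:*

1. *$f$ is nondecreasing and submodular, $f(\emptyset)=0$, and $f(B)$ is the supremum of $f$ over the finite subsets of $B$;*
2. *$f$ is invariant under orthogonal transformations;*
3. *the bound (3) holds for $f$ on arbitrary sets;*
4. *$\mathrm{ev}(Y)\le f(Y)$ for every admissible $Y\subset H$.*

The proof is in Section 7.2. The next lemma is a form of the convexity of the Lovász extension (Lovász, 1983).

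**Lemma 4.3** *(Averaging).* *Let $f$ satisfy point 1 of Lemma 4.2 on the subsets of $D_0$. Let $D_0\supset D_1\supset\dots\supset D_q$, let $L$ be a random element of $\{0,\dots,q\}$, and let $R$ be a random subset of $D_0$. Suppose that $f(R)\le v$ always, and that*

$$\mathbb P(x\in R)\ge\mathbb P(x\in D_L)\qquad\text{for all }x\in D_0 .$$

*Then $\mathbb E f(D_L)\le v$.*

**Proof.** Enumerate a finite set $S\subset D_0$ as $x_1,x_2,\dots$ so that every $S\cap D_l$ is an initial segment. Put $w_i=f(x_i\mid\{x_1,\dots,x_{i-1}\})\ge0$. Telescoping and submodularity give

$$f(S\cap D_l)=\sum_{x_i\in D_l}w_i,\qquad v\ge f(S\cap R)\ge\sum_{x_i\in R}w_i .$$

Taking expectations, we get $\mathbb Ef(S\cap D_L)\le v$. Now take for $S$ a union of finite sets that nearly attain $f(D_0),\dots,f(D_q)$. ∎

### 4.2 A concentration inequality

Let $f$ be given by Lemma 4.2 on $H=\mathbb R^{k+1}$, with $k\ge1$. For a unit vector $u$ and numbers $t,\rho>0$, we thicken the segment $[0,tu]$ into

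$$K(tu,\rho)=\{x:\ \|x\|\le t,\ d_u(x)\le\rho\},\qquad d_u(x)=\sqrt k\,\big\|x-\|x\|u\big\| .$$

The projection $x_\perp$ of $x$ on $u^\perp$ satisfies $\|x_\perp\|\le d_u(x)/\sqrt k$. Hence (3), applied to $\mathbb Ru\oplus u^\perp$, gives

$$f(K(a,\rho))\le(\|a\|+\rho)^2 . \tag{4}$$

The next lemma shows that, once a thick segment is present, a thinner one in another direction brings almost no gain. This holds even when the two sets meet only near the origin.

**Lemma 4.4** *(Concentration).* *Let $0<\|b\|\le\|a\|$, and let $\theta\in[0,\pi]$ be the angle between $a$ and $b$. If $c>0$, $\rho'>0$ and $\rho-\rho'\ge c\,\|b\|\,\theta$, then*

$$f\big(K(b,\rho')\mid K(a,\rho)\big)\le\frac{(\|b\|+\rho)^2}{e^{c^2/2}-1}. \tag{5}$$

The proof is in Section 7.3. It turns the segment in small steps while thinning it, and applies Lemma 4.3 at each step.

### 4.3 Proof of Theorem 4.1

Place $Y$ in $H$ and let $t=\max_j\|y_j\|$. Take the partitions $\mathcal P_s$ and the number $\gamma$ provided by Talagrand's theorem, recalled as Theorem 7.1. Since $Y$ and $\gamma$ are finite, the cells are singletons from some level on.

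In each cell $P$, choose a vector $a_P$ of largest norm. Fix $\eta>0$. For a cell $P\in\mathcal P_s$ with ancestors $P_i\in\mathcal P_i$, $i<s$, define

$$\rho_{s,P}=\eta+4\gamma-4\sum_{i<s}2^{i/2}\,\mathrm{diam}\,P_i\ \ge\ \eta,\qquad K_{s,P}=K(a_P,\rho_{s,P}).$$

Let $P'\in\mathcal P_{s+1}$ be contained in $P\in\mathcal P_s$, and put $a=a_P$ and $b=a_{P'}$. Then $\|b\|\le\|a\|$, and

$$\|a-b\|^2=(\|a\|-\|b\|)^2+4\|a\|\|b\|\sin^2(\theta/2)\ \ge\ (2\|b\|\theta/\pi)^2 .$$

Thus $\|b\|\theta\le\frac\pi2\,\mathrm{diam}\,P$, and Lemma 4.4 applies with $c=(8/\pi)2^{s/2}$. As $e^{32/\pi^2}>25$, we obtain

$$f(K_{s+1,P'}\mid K_{s,P})\le\frac{(t+4\gamma+\eta)^2}{25^{2^s}-1}.$$

Start from $K_{0,Y}$, whose value is bounded by (4), and add the other sets level by level. Level $s+1$ has at most $4^{2^s}$ cells. At a level made of singletons, the union contains $Y$. Letting $\eta\to0$ gives

$$\mathrm{ev}(Y)\le f(Y)\le(t+4\gamma)^2\Big(1+\sum_{s\ge0}\frac{4^{2^s}}{25^{2^s}-1}\Big)\le\frac65\,(t+4\gamma)^2 .$$

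Finally, $t^2\le\mathrm{ev}_G(Y)$, and $\gamma\le C_0\,\mathrm{ev}_G(Y)^{1/2}$ by Theorem 7.1 and Jensen's inequality. The theorem follows with $C=\frac65(1+4C_0)^2$. ∎

### 4.4 The value given to the principal components

For orthogonal components no chaining is needed, and the constants are explicit. We call $\mathrm{ev}$ *convex* if it is convex along every segment of matrices of full column rank. Both $\mathrm{ev}_{opt}$ and $\mathrm{ev}_G$ are convex.

**Proposition 4.5.** *Let $\mathrm{ev}$ be as in Theorem 4.1.*

1. *The principal components satisfy $\mathrm{ev}(Y^*)\le27\max_{j\le m}\sigma_j^2\ln(1+j)$.*
2. *$\mathrm{ev}(I_m)\le(\pi^2/2+o(1))\ln m$.*
3. *If $\mathrm{ev}$ is convex, then $\mathrm{ev}(I_m)\le(2+o(1))\ln m$.*

*The $o(1)$ terms do not depend on $\mathrm{ev}$. By Lemma 3.1, points 1 and 2 are optimal up to a constant factor, and the constant in point 3 is optimal.*

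**Proof.** Let $\|a\|\ge\max_j\|y_j\|$, and let $\theta_j$ be the angle between $a$ and $y_j$. Choose $\rho,c_j>0$ with $c_j\|y_j\|\theta_j\le\rho$. Add the sets $K(y_j,\eta)$ to $K(a,\rho+\eta)$ and let $\eta\to0$. By (4) and (5),

$$\mathrm{ev}(Y)\le(\|a\|+\rho)^2\Big(1+\sum_{j:\,y_j\ne a}\frac1{e^{c_j^2/2}-1}\Big). \tag{6}$$

For point 1, let $\lambda^2=\max_j\sigma_j^2\ln(1+j)$, and take $a=y_1^*$, $\rho=\pi\lambda$ and $c_j=2\sqrt{\ln(1+j)}$. The sum in (6) is at most $\sum_{j\ge2}1/(j(j+2))=5/12$. It remains to note that $\sigma_1\le\lambda/\sqrt{\ln2}$ and $\frac{17}{12}(\pi+1/\sqrt{\ln2})^2<27$.

For points 2 and 3, take $c_j=c=\sqrt{2\ln(m\ln m)}$, so that the sum in (6) tends to $0$. Point 2 follows with $a=y_1$ and $\rho=c\pi/2$.

For point 3, let $e_0,\dots,e_m$ be orthonormal and fix $t>1$. The matrices $Y_\pm$ with columns $e_j\pm\sqrt{t^2-1}\,e_0$, $j=1,\dots,m$, have the same Gram matrix. The segment between them has full rank, and its midpoint has orthonormal columns. Hence $\mathrm{ev}(I_m)\le\mathrm{ev}(Y_+)$. Apply (6) to $Y_+$ with $a=te_0$ and $\rho=c\,t\arcsin(1/t)$. This gives

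$$\mathrm{ev}(I_m)\le\big(2t^2\arcsin^2(1/t)+o(1)\big)\ln m ,$$

and $t\arcsin(1/t)\to1$ as $t\to\infty$. ∎

Thus, for a data matrix with $m$ equal nonzero singular values, the $m$ principal components reproduce the data exactly but are credited with a proportion $O(\ln m/m)$ of its variance.

## 5 Explained variances limited to $M$ components

Section 4 applies Condition 4 to arbitrarily large sets. We now show that the obstruction is already present for sets of limited size.

### 5.1 Exact agreement with PCA

**Proposition 5.1.** *An explained variance of order $M$ satisfying Conditions 1 to 4 exists if and only if $M\le3$.*

*More precisely, for every $0<\delta<1/2$ there is an admissible set $S\cup\{a,b\}$ of four components on which every nondecreasing explained variance of order $M\ge4$ satisfying Conditions 1 and 2 has*

$$\mathrm{ev}(b\mid S)\le2\delta^2,\qquad \mathrm{ev}(b\mid S\cup\{a\})\ge2\delta(1-\delta). \tag{7}$$

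The proof is in Section 7.4. The ratio of the two bounds in (7) is unbounded as $\delta\to0$. So Condition 4 remains impossible when its right inequality is weakened by any constant factor.

### 5.2 Agreement up to a factor

Consider the explained variances of order $M$ that satisfy Conditions 2 and 4. Let $\kappa(M)$ be the infimum of the numbers $\kappa$ such that one of them has $\mathrm{ev}(Y)\ge\|Y\|_F^2/\kappa$ for all admissible orthogonal $Y$.

**Theorem 5.2.** *For every finite $M$,*

$$\tfrac1{20}M^{1/4}\le\kappa(M)\le M^{1/2}.$$

*Moreover, Conditions 2 and 4 imply $\mathrm{ev}(I_m)=O(\ln m)$ as soon as $m\ge2$ and $M\ge m(2m^2)^{\lceil\log_2m\rceil}$.*

To obtain finite configurations, we replace random rotations by the sign changes of a binary code.

**Lemma 5.3** *(Finite configurations).* *Let $\mathcal C$ be a multiplicative subgroup of $\{\pm1\}^k$ of order $N\ge2$. Suppose that $|\sum_ic_i|\le\tau k$ for every $c\in\mathcal C$ other than the identity, where $0<\tau<1$. If $s\ge1$, and $\mathrm{ev}$ has order $M\ge mN^s$ and satisfies Conditions 2 and 4, then*

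$$\mathrm{ev}(I_m)\le\Big(\sqrt k\sum_{l=0}^{s-1}\tau^l+\tau^s\sqrt m\Big)^2+\frac{ms^2k}{N}. \tag{8}$$

The proof is in Section 7.5.

**Proof of Theorem 5.2.** *Lower bound.* Let $k$ be the largest power of $2$ with $k^4\le M$, so that $k>M^{1/4}/2$. If $k<8$, the claim follows from $\kappa(M)\ge1$. Otherwise consider the vectors

$$\big((-1)^{\mathrm{Tr}(\alpha x+\beta x^3)}\big)_{x\in\mathbb F_k},\qquad\alpha,\beta\in\mathbb F_k .$$

By Theorem 7.2, they form a group of order $N=k^2$ with $\tau=2/\sqrt k<1$. For $s=1$ and $m=k^2$, inequality (8) reads $\mathrm{ev}(I_m)\le9k+k$. Hence $\kappa(M)\ge k/10>M^{1/4}/20$.

*Logarithmic bound.* Choose $N=2^d$ in $[m^2,2m^2)$ and put $k=\lceil8\ln(2N)\rceil$. Draw $r_1,\dots,r_k$ independently and uniformly in $\mathbb F_2^d$, and map $v\in\mathbb F_2^d$ to $((-1)^{v\cdot r_i})_{i\le k}$. For $v\ne0$ the coordinates are independent uniform signs. By Hoeffding's inequality, their sum exceeds $k/2$ in absolute value with probability at most $2e^{-k/8}\le1/N$. Some draw therefore gives a group of order $N$ with $\tau=1/2$. With $s=\lceil\log_2m\rceil$, inequality (8) yields

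$$\mathrm{ev}(I_m)\le(2\sqrt k+1)^2+s^2k/m=O(\ln m).$$

*Upper bound.* We rescale the quantity that appears in the Holevo–Curlander bounds (Tyson, 2009):

$$\mathrm{ev}(Y)=M^{-1/2}\,\mathrm{tr}\Big[\Big(\sum_j\|y_j\|^2y_jy_j^T\Big)^{1/2}\Big].$$

This satisfies Condition 4 by Theorem 7.3, and equals $M^{-1/2}\|Y\|_F^2$ on orthogonal components. Let $X$ be the orthonormal polar factor of $Y\,\mathrm{diag}(\|y_j\|)$. The Cauchy–Schwarz inequality and $m\le M$ give

$$\mathrm{ev}(Y)=M^{-1/2}\sum_j\|y_j\|\langle y_j,x_j\rangle\le\max_j\|y_j\|\ \mathrm{ev}_{opt}(Y)^{1/2}\le\mathrm{ev}_{opt}(Y).$$

So Conditions 2 and 3 are inherited from $\mathrm{ev}_{opt}$. ∎

## 6 Conclusion

For definitions based on the covariance matrix of the components, diminishing returns can be added to the three conditions of Chavent and Chavent only up to three components. Relaxing the agreement with PCA does not remove the conflict. The largest definition with diminishing returns that respects the PCA upper bound is, up to a universal constant, the Gaussian explained variance, which replaces $m$ by about $2\ln m$. Suppression effects are therefore a necessary feature of every proper explained variance in this class.

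Two quantitative questions remain open. Without convexity, the best constant in front of $\ln m$ lies between $2$ and $\pi^2/2$. The growth exponent of $\kappa(M)$ lies between $1/4$ and $1/2$.

## 7 Appendix

### 7.1 Three known results

**Theorem 7.1** (Majorizing measures; Talagrand, 2005, Theorem 2.1.1). *There is a universal $C_0$ with the following property. Every finite nonempty $Y\subset\mathbb R^n$ has successively finer partitions $\mathcal P_0=\{Y\},\mathcal P_1,\dots$ with $|\mathcal P_s|\le2^{2^s}$ and*

$$\gamma:=\max_{y\in Y}\sum_{s\ge0}2^{s/2}\,\mathrm{diam}\,P_s(y)\le C_0\,\mathbb E\max_{y\in Y}\langle y,g\rangle ,$$

*where $P_s(y)$ is the cell of $\mathcal P_s$ that contains $y$.*

**Theorem 7.2** (Weil's bound; Carlitz and Uchiyama, 1957). *Let $k$ be a power of $2$ and let $\mathrm{Tr}:\mathbb F_k\to\mathbb F_2$ be the trace. For $(\alpha,\beta)\ne(0,0)$,*

$$\Big|\sum_{x\in\mathbb F_k}(-1)^{\mathrm{Tr}(\alpha x+\beta x^3)}\Big|\le2\sqrt k .$$

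**Theorem 7.3** (Sagnol, 2013, Corollary 2.5 and proof of Theorem 2.6). *For positive semidefinite matrices $B_j$ of the same size, the function $J\mapsto\mathrm{tr}\big[(\sum_{j\in J}B_j)^{1/2}\big]$ is nondecreasing and submodular.*

### 7.2 Proof of Lemma 4.2

Since $\mathrm{ev}$ need not be continuous, we work with the set $\Omega$ of all convergent sequences $\omega=(\omega_i)_{i\ge1}$ in $H$. For a finite $S\subset\Omega$, take orthonormal vectors $\xi_\omega$, $\omega\in S$, orthogonal to $H$ in a larger space, and put

$$F_i(S)=\mathrm{ev}\{\omega_i+\xi_\omega/i:\ \omega\in S\}.$$

These vectors are linearly independent, and their Gram matrix does not depend on the choice of the $\xi_\omega$. Hence $F_i$ is nondecreasing, submodular and invariant under the orthogonal group of $H$. By (3), $F_i(S)$ is bounded in $i$. Let $F(S)$ be its limit along a fixed nonprincipal ultrafilter on the positive integers. Then $F$ has the same three properties. Define

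$$f(B)=\sup\{F(S):\ S\text{ finite},\ \lim\omega\in B\text{ for all }\omega\in S\}.$$

Point 2 is clear. For point 3, suppose that $B$ satisfies the hypothesis of (3) and that the limits of $S$ lie in $B$. The vectors that define $F_i(S)$ then satisfy this hypothesis with radii increased by $o(1)$, and with one more subspace of fixed dimension and radius $o(1)$. So $F(S)$, and hence $f(B)$, obeys the bound. In particular $f$ is finite on bounded sets.

In point 1, only submodularity needs an argument. Let $S$ have its limits in $B_1\cup B_2$, and let $S'$ have its limits in $B_1\cap B_2$. Put $S_l=S'\cup\{\omega\in S:\lim\omega\in B_l\}$ for $l=1,2$. Then

$$f(B_1)+f(B_2)\ge F(S_1)+F(S_2)\ge F(S_1\cup S_2)+F(S_1\cap S_2)\ge F(S)+F(S'),$$

and we take the supremum over $S$ and $S'$.

For point 4, let $G=Y^TY$. For large $i$, the matrix $Y_i=Y(I-i^{-2}G^{-1})^{1/2}$ is well defined and has Gram matrix $G-i^{-2}I$. Put $Y_i=Y$ for the other $i$. The columns of the $Y_i$ form a set $S$ of $m$ sequences with limits in $Y$, and $F_i(S)=\mathrm{ev}(Y)$ for all large $i$. Thus $f(Y)\ge F(S)=\mathrm{ev}(Y)$. ∎

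### 7.3 Proof of Lemma 4.4

Put $t=\|b\|$. Shortening $a$ to length $t$ shrinks $K(a,\rho)$, which can only increase the left side of (5). So we assume $\|a\|=t$. If $\theta=0$ the gain is zero, so we also assume $\theta>0$.

**Step 1: a path of sets.** For a large integer $N$, let $u_0=a/t,u_1,\dots,u_N=b/t$ be equally spaced on a shortest arc of the unit sphere. Put

$$\delta=\frac\theta N,\qquad h=\frac{\rho-\rho'}N,\qquad\rho_i=\rho-ih,\qquad q=\Big\lfloor\frac{\sqrt k}{c}\Big\rfloor+1,\qquad\varepsilon=\frac{kh}{c^2\rho'}.$$

The hypothesis gives $t\delta\le h/c$. Take $N$ so large that $\varepsilon<1$ and $\rho_{N+q}\ge\rho'/2$. Let $K_i=K(tu_i,\rho_i)$ for $0\le i\le N$, and let

$$\phi_i=f(K(tu,\rho_i))\qquad\text{for }0\le i\le N+q .$$

By invariance, $\phi_i$ does not depend on the unit vector $u$. By (4), it lies in $[0,(t+\rho)^2]$.

Let $\zeta$ be $\sqrt k$ times one coordinate of a uniform unit vector of $\mathbb R^k$, and define

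$$L=\lfloor\zeta_+/c+\varepsilon\rfloor\in\{0,\dots,q\}.$$

**Step 2: consecutive sets overlap.** We claim that

$$f(K_i\cap K_{i-1})\ge\mathbb E\,\phi_{i+L}\qquad\text{for }1\le i\le N. \tag{9}$$

Let $Q$ be uniformly distributed among the orthogonal transformations that fix $u_i$. Then

$$v=Qu_{i-1}=\cos\delta\ u_i+\sin\delta\ \nu ,$$

where $\nu$ is uniform on the unit sphere of $u_i^\perp$. The random set

$$R=Q(K_i\cap K_{i-1})=K_i\cap K(tv,\rho_{i-1})$$

always has the value $f(R)=f(K_i\cap K_{i-1})$. We compare it with the nested sets $D_l=K(tu_i,\rho_{i+l})$, $0\le l\le q$.

Fix $x\in D_0=K_i$. Let $l$ be the largest index with $x\in D_l$, and put $r=\rho_{i+l}\ge\rho'/2$. Write the projection of $x$ on $u_i^\perp$ as $\|x_\perp\|w$, with $w$ a unit vector of $u_i^\perp$. Then $\|x_\perp\|\le r/\sqrt k$. We may realize $\zeta$ as $-\sqrt k\langle w,\nu\rangle$, whose law does not depend on $x$. Since $d_u(x)^2=2k\|x\|(\|x\|-\langle x,u\rangle)$, we have

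$$\begin{aligned}d_v(x)^2&=d_{u_i}(x)^2+2k\|x\|\big[(1-\cos\delta)\langle x,u_i\rangle-\sin\delta\,\langle x,\nu\rangle\big]\\&\le r^2+kt^2\delta^2+2t\delta r\,\zeta_+ .\end{aligned}$$

Using $\sqrt{r^2+z}\le r+z/(2r)$ and $t\delta\le h/c$, we obtain

$$d_v(x)\le r+h(\zeta_+/c+\varepsilon)\le r+h(L+1).$$

When $L\le l$, the right side is at most $\rho_{i+l}+h(l+1)=\rho_{i-1}$, so that $x\in R$. Therefore

$$\mathbb P(x\in R)\ge\mathbb P(L\le l)=\mathbb P(x\in D_L),$$

and Lemma 4.3 gives (9).

**Step 3: the losses telescope.** By (2) and (9),

$$f(K_N\mid K_0)\le\sum_{i=1}^Nf(K_i\mid K_{i-1})\le\mathbb E\sum_{i=1}^N(\phi_i-\phi_{i+L})=\mathbb E\sum_{i=1}^{L}(\phi_i-\phi_{N+i})\le(t+\rho)^2\,\mathbb EL .$$

The variable $\zeta$ is symmetric, with even moments

$$\mathbb E\zeta^{2p}=\frac{(2p-1)!!\ k^p}{k(k+2)\cdots(k+2p-2)}\le(2p-1)!! .$$

Hence $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2/2}$, and $\mathbb P(\zeta\ge z)\le e^{-z^2/2}$ for $z>0$. It follows that

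$$\mathbb EL=\sum_{l=1}^q\mathbb P\big(\zeta\ge c(l-\varepsilon)\big)\le\sum_{l=1}^qe^{-c^2(l-\varepsilon)^2/2}.$$

As $N\to\infty$, the sets $K_0=K(a,\rho)$ and $K_N=K(b,\rho')$ and the integer $q$ stay fixed, while $\varepsilon\to0$. The limit of the last sum is at most $\sum_{l\ge1}e^{-c^2l/2}=1/(e^{c^2/2}-1)$, which proves (5). ∎

### 7.4 Proof of Proposition 5.1

**At most three components.** The function $\mathrm{ev}_{opt}$ satisfies Conditions 1 to 3 (Chavent and Chavent, 2024). It is nondecreasing, because an orthonormal family can be extended, and $\mathrm{ev}_{opt}(a,b)\le\|a\|^2+\|b\|^2$. For the remaining inequality of Condition 4 we use the one-point gluing argument of Weiner (2026, Proposition 2.3).

Let $x_a,x_b,x_c$ be optimal for $\{a,b,c\}$. Keep $x_b$ for $b$, and use for $a$ the direction of its projection on $x_b^\perp$. This shows that

$$\mathrm{ev}_{opt}(a,b)\ge\langle b,x_b\rangle^2+\|a\|^2-\langle a,x_b\rangle^2 .$$

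Add the same inequality for $c$, and use $\|a\|^2-\langle a,x_b\rangle^2-\langle a,x_c\rangle^2\ge\langle a,x_a\rangle^2$. We get the required bound

$$\mathrm{ev}_{opt}(a,b)+\mathrm{ev}_{opt}(a,c)\ge\mathrm{ev}_{opt}(a,b,c)+\mathrm{ev}_{opt}(a).$$

**Four components.** Let $e_1,\dots,e_4$ be orthonormal. For a small $\eta>0$, put

$$S=\Big\{\frac{e_1+e_2}{\sqrt2},\ \frac{e_1-e_2}{\sqrt2}\Big\},\qquad a=\sqrt{1+\delta}\,e_1+\eta e_3,\qquad b=\sqrt{1+\delta}\,e_2+\eta e_4 .$$

These four vectors are linearly independent. Condition 1 gives $\mathrm{ev}(S)=2$ and $\mathrm{ev}(a,b)\ge2+2\delta$.

Consider the ellipse with squared half axes $1+\delta$ along $e_1$ and $(1+\delta)/(1+2\delta)$ along $e_2$. It passes through both points of $S$ and through $\sqrt{1+\delta}\,e_1$. The sum of its squared half axes is

$$2+\frac{2\delta^2}{1+2\delta}<2+2\delta^2 .$$

Dilate it slightly and add a short axis along $e_3$, keeping the sum below $2+2\delta^2$. For $\eta$ small enough, the resulting solid ellipsoid contains $S\cup\{a\}$. Lemma 2.1 gives $\mathrm{ev}(S\cup\{a\})\le2+2\delta^2$, and by symmetry the same bound holds for $S\cup\{b\}$. Monotonicity gives $\mathrm{ev}(S\cup\{a,b\})\ge2+2\delta$. This proves (7), which contradicts Condition 4 because $\delta<1/2$. ∎

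### 7.5 Proof of Lemma 5.3

**The configuration.** We work in the orthogonal sum $\mathbb R^m\oplus W_1\oplus\dots\oplus W_s$, where $\dim W_l=k-1$. Let $e_1,\dots,e_m$ be the canonical basis of $\mathbb R^m$. For each $j$ and $l$, identify $\mathbb Re_j\oplus W_l$ isometrically with $\mathbb R^k$ so that $e_j$ becomes $(1,\dots,1)/\sqrt k$. For $c\in\mathcal C$, let $Q^{j,l}_c$ act as $\mathrm{diag}(c)$ on this subspace and as the identity on its orthogonal complement. Define

$$T_{j,0}=\{e_j\},\qquad T_{j,l}=\bigcup_{c\ne1}Q_c^{j,l}\,T_{j,l-1}\qquad(1\le l\le s).$$

For $c\ne1$ we have $|\langle Q_c^{j,l}e_j,e_j\rangle|\le\tau$. By induction, each point of $T_{j,l}$ is a unit vector of $\mathbb Re_j\oplus W_1\oplus\dots\oplus W_l$. Its coordinate on $e_j$ is at most $\tau^l$ in absolute value, and its projection on $W_i$ has norm at most $\tau^{i-1}$. The union $\Omega$ of all the $T_{j,l}$ has at most $m\sum_{l=0}^s(N-1)^l\le mN^s\le M$ points.

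Take new orthonormal vectors $\xi_x$, $x\in\Omega$, orthogonal to the space above. For $0<\eta<1$ and $S\subset\Omega$, put

$$f(S)=\mathrm{ev}\{\sqrt{1-\eta^2}\,x+\eta\,\xi_x:\ x\in S\}.$$

This function is nondecreasing and submodular. It takes equal values on subsets of $\Omega$ that differ by an orthogonal transformation, and $f(\{e_1,\dots,e_m\})=\mathrm{ev}(I_m)$. It satisfies (3) up to an error $o(1)$ as $\eta\to0$.

**One level.** Fix $j$ and $l\ge1$, and write $Q_c=Q_c^{j,l}$. The set $D_0=T_{j,l-1}\cup T_{j,l}$ is the orbit of $T_{j,l-1}$ under $\mathcal C$. Let $R=Q_cT_{j,l}\subset D_0$, with $c$ uniform in $\mathcal C$. A point $Q_{c_0}x$, with $x\in T_{j,l-1}$, belongs to $R$ whenever $c\ne c_0$. Lemma 4.3, with $D_1=\emptyset$ and $\mathbb P(L=1)=1/N$, gives

$$f(T_{j,l})\ge(1-1/N)f(D_0).$$

The set $D_0$ consists of unit vectors in dimension at most $sk$. Hence (3) gives

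$$f(T_{j,l-1}\mid T_{j,l})\le f(D_0)/N\le sk/N+o(1). \tag{10}$$

**All levels.** Applied to $W_1,\dots,W_s$ and $\mathbb R^m$, the bound (3) shows that

$$f\Big(\bigcup_jT_{j,s}\Big)\le\Big(\sqrt k\sum_{l=0}^{s-1}\tau^l+\tau^s\sqrt m\Big)^2+o(1).$$

For each $j$, add the sets $T_{j,s-1},\dots,T_{j,0}$ in this order. Each of these $ms$ additions is bounded by (10), and the final set contains $e_1,\dots,e_m$. Letting $\eta\to0$ proves (8). ∎
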